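# Staying cooperative in a noisy world: How rarely tried actions set the lifetime of learned equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation between learning agents is useful only if it lasts. Geng et al. recently proved that a profile of strict best responses is locally stable under the averaged dynamics of multi-agent Q-learning. Here, we determine how long such a profile survives under the sampled algorithm, in general finite partially observable stochastic games. We extend their criterion to a hierarchy of optimistic and pessimistic Bellman equations, which assigns each equilibrium an integer depth $\kappa$. For a small learning rate $\alpha$, rare exploration $\varepsilon$ and large batches of size $B$, an equilibrium of positive depth lasts for $\exp\{(\Lambda+o(1))B\varepsilon^{\kappa}/\alpha\}$ updates. We identify $\Lambda$ in general and compute it for direct reciprocity and environmental feedback. In one-shot games, an equilibrium of depth zero is selected from every initial condition. In particular, learners cooperate in every Stag Hunt, including those in which the diffusion approximation selects defection.

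---

Reciprocity and environmental feedback can make cooperation individually rational [1,2], and independent reinforcement learners can discover cooperative behavior on their own [3]. Agents that keep learning also keep making estimation errors. Eventually these errors reverse a preference, so the value of an equilibrium depends on how long this takes.

Geng et al. [4] developed a common stability theory for these settings. Their main theorem states that a solution of the coupled Bellman equations with unique maximizers is asymptotically stable under the differential equation that averages $\varepsilon$-greedy Q-learning. The theorem is local, leaves out sampling noise, and gives the same verdict for cooperation and defection whenever both are strict equilibria. They compare equilibria only in one-shot coordination games, through a diffusion approximation.

Several other studies address the noise. Barfuss and Meylahn [5] found in simulations that batch fluctuations favor Win-Stay, Lose-Shift. Meylahn and Schäfer [6] proposed a heuristic that ranks equilibria by their smallest Q-value gap. Xu and Zhao [7] and Liu, Xu and Zhao [8] proved selection results for finite-precision learners without batches, in Bertrand-type games and the repeated Prisoner's Dilemma. For general stochastic approximation, lock-in and concentration bounds [9–11] and large deviation estimates [12,13] are available. These do not determine the lifetime when the batch grows and some actions become vanishingly rare.

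We strengthen the stability theorem of [4] in three ways. First, we prove a stability bound for the sampled algorithm at every learning rate, batch size and exploration rate. It tolerates arbitrary samples at a chosen set of Q-values (Theorem 1). Second, we find the exact exponent of the lifetime, both at fixed exploration and under rare exploration (Theorem 2). Third, we show that in one-shot games the strongest level of our criterion implies global selection (Theorem 3). The Supplementary Information contains the formal statements and complete proofs.

## 1 Results

### 1.1 Model overview

#### 1.1.1 Game environments

We consider a finite partially observable stochastic game with $N$ agents, $M\ge2$ actions and discount factor $\gamma\in[0,1)$. A profile $g$ prescribes an action $g^i(o)$ for each agent $i$ and observation $o$. As in [4], we assume that $\varepsilon$-greedy play of $g$ has a unique stationary state distribution, under which every observation has positive probability.

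#### 1.1.2 Reinforcement learning algorithm

We use the sampling model of [4]. An agent chooses uniformly among its greedy actions with probability $1-\varepsilon$, and uniformly among all actions otherwise. Before each update, every agent independently draws $B$ independent transitions $(o,a,r,o')$ from the stationary law of the current joint policy. Each visited value $Q^i(o,a)$ then moves by $\alpha$ times the average of $r+\gamma\max_{a'}Q^i(o',a')-Q^i(o,a)$ over its visits.

The *lifetime* $\tau$ is the first update at which $g$ is not the unique greedy profile.

#### 1.1.3 Analytical model of stability

Let $\mathcal X$ be the set of *entries* $x=(i,o,a)$. Under $g$, a sample at $x$ is a triple $y=(x,r,x')$ with successor $x'=(i,o',g^i(o'))$. Its temporal-difference error is
$$\delta_y(Q)=r+\gamma Q(x')-Q(x).$$
Let $\pi(y)$ be its probability and $Y_x$ the set of possible samples at $x$. Write $\pi_x=\pi(Y_x)$, and let $p_x$ be the conditional law on $Y_x$.

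For a set $U\subseteq\mathcal X$ of unreliable entries, define the optimistic table $Q_U^+$ by
$$\sum_{y\in Y_x}p_x(y)\delta_y(Q_U^+)=0\quad(x\notin U),\qquad \max_{y\in Y_x}\delta_y(Q_U^+)=0\quad(x\in U).\tag{1}$$
The pessimistic table $Q_U^-$ uses the minimum instead. Such envelopes are familiar from bounded-parameter decision processes [14]. The *margin* of $g$ is
$$m(U)=\min_{i,\,o,\,a\ne g^i(o)}\big[Q_U^-(i,o,g^i(o))-Q_U^+(i,o,a)\big].\tag{2}$$
For $U=\emptyset$, both tables equal the Bellman solution $Q_g$, and $m(\emptyset)>0$ is the criterion of [4]. Theorem 1 shows that, whenever $m(U)>0$, the lifetime is at least exponential in $\beta_U/\alpha$, where
$$\beta_U=\max\Big\{1,\;B\min_{x\notin U}\pi_x\Big\}.$$

As $\varepsilon\to0$, we have $\pi_x\sim w_x\varepsilon^{k(x)}$ for a constant $w_x>0$ and an integer $k(x)$, the *order* of $x$. Put $U_k=\{x:k(x)\ge k\}$ and $m_k=\lim_{\varepsilon\to0}m(U_k)$. The *depth* of $g$ is
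$$\kappa=\min\{k\ge0:\ m_{k+1}>0\}.\tag{3}$$
It is finite exactly when $g$ is strict in the limit of rare exploration. For $\kappa\ge1$, Theorem 2 gives
$$\log\tau=(\Lambda+o(1))\,\frac{B\varepsilon^{\kappa}}{\alpha}\tag{4}$$
whenever $\alpha\to0$, $\varepsilon\to0$ and $B\varepsilon^\kappa/\log(1/\varepsilon)\to\infty$. No other relation between the three limits is needed. The constant $\Lambda$ is the value of a control problem (Methods). It is positive, and it is finite except at the tie $m_\kappa=0$.

The reason for this scaling is that a batch almost misses an entry of order $\kappa$ with probability about $\exp(-w_xB\varepsilon^\kappa)$. A few atypical samples then decide the whole update of that entry.

### 1.2 Direct reciprocity

In the donation game, a cooperator pays $c$ to give the co-player $b>c$. With one round of memory, Always Defect (ALLD), Grim Trigger (GRIM) and Win-Stay, Lose-Shift (WSLS) can all be strict [4,5]. GRIM cooperates only after mutual cooperation, and WSLS cooperates exactly when the previous actions matched.

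Table 1 separates these equilibria. ALLD has depth three, while the two cooperative profiles have depth two. Their log-lifetimes therefore exceed that of ALLD by a factor of order $1/\varepsilon$. WSLS outlives GRIM whenever both are strict. Greater patience increases the exponent of WSLS and drives that of GRIM to zero.

### 1.3 Environmental stochasticity

In the two-state donation game [2,4], the benefit is $b_{\rm A}$ or $b_{\rm B}$, with $b_{\rm A}>b_{\rm B}>c$. The next state is A exactly when both agents cooperate. A profile lists the greedy actions in A and B.

Defection again has depth three, but both cooperative profiles now have depth one. As $\gamma\to1$, the constant for (C,D) tends to zero, while that for (C,C) tends to $(b_{\rm A}-b_{\rm B}-c)/b_{\rm A}$.

### 1.4 Network reciprocity

Consider one group of $h$ agents in the two-state public goods game of [4], with synergy factors $h>r_{\rm A}>r_{\rm B}>1$. State A degrades with probability equal to the fraction of defectors, and recovery requires everyone to cooperate. Full defection has depth $h+1$. Full cooperation has depth one whenever it is strict.

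### 1.5 Demographic stochasticity

In a one-shot game with payoffs $R^i$, depth zero means
$$\mu:=\min_i\Big[R^i(g)-\max_{\boldsymbol a:\,a^i\ne g^i}R^i(\boldsymbol a)\Big]>0.\tag{5}$$
This holds, for example, if $g$ is every agent's unique best outcome. Theorem 3 shows that such a profile is selected from all initial tables, for every $\alpha\in(0,1)$, once $\varepsilon$ is small and $B\ge C\log(1/\varepsilon)$.

Mutual cooperation satisfies (5) in every Stag Hunt, where $R>T>P>S$. The diffusion model of [4] instead selects defection when $(R-T)(R-S)<(P-S)(T-P)$, as for $(R,S,T,P)=(8,0,7,4)$. That model gives defection a log-lifetime of order $B/\alpha$, whereas the true order is $B\varepsilon/\alpha$. Its transition rates therefore do not carry over to the algorithm.

**Table 1. Depths and lifetime constants in equation (4).** Here $v_{\rm A}=(b_{\rm A}-c)/(1-\gamma)$, $\bar b=\gamma b_{\rm A}+(1-\gamma)b_{\rm B}$ and $\Delta=\gamma(b_{\rm A}-b_{\rm B})-c$.

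| Profile | Strict when | $\kappa$ | $\Lambda$ |
|---|---|---|---|
| ALLD | always | 3 | $\frac18\log\frac{b}{b-c}$ |
| GRIM | $\gamma>c/b$ | 2 | $\frac14\log\big(1+\frac{(1-\gamma)c}{b-c}\big)$ |
| WSLS | $\gamma>c/(b-c)$ | 2 | $\frac14\log\big(1+\gamma+\frac{c}{b-c}\big)$ |
| Two-state (D,D) | always | 3 | $\frac18\log\frac{b_{\rm A}}{b_{\rm A}-c}$ |
| Two-state (C,D) | $\gamma>c/b_{\rm A}$ | 1 | $\min\Big\{\frac12\log\frac{b_{\rm B}+\gamma v_{\rm A}}{b_{\rm B}-c+\gamma v_{\rm A}},\ \frac14\log\frac{v_{\rm A}+c}{b_{\rm A}+c}\Big\}$ |
| Two-state (C,C) | $\Delta>0$ | 1 | $\frac1{1-\gamma}\log\frac{\bar b}{\bar b-(1-\gamma)\Delta}$ |
| Stag Hunt, defection | always | 1 | $\frac12\log\frac{R-S}{R-P}$ |

## 2 Discussion

Under large batches and rare exploration, the order of the log-lifetime is set by how rarely the decisive entries are sampled. The size of the smallest Q-value gap does not determine it. For instance, WSLS just above its threshold has an arbitrarily small gap and still outlives ALLD as $\varepsilon\to0$. The gap heuristic of [6], which was proposed for learning without batches, therefore does not extend to lifetimes in this regime.

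Theorem 3 has an evolutionary precedent. Robson and Vega-Redondo [15] showed that lucky matches among a few mutants select the efficient equilibrium in a population. Lucky matches among a few exploratory samples play that role here. The additional difficulty is that separate learners, each with a memory of past rewards, must switch at the same update.

Our results have limits. The lifetime ends at the first change of any greedy action, and agents may later return to the same profile. Table 1 thus does not give long-run frequencies in games with several states. We also do not treat batches of consecutive, correlated transitions, or actor–critic learning.

## 3 Methods

### 3.1 Environments

Let rewards lie in $[r_-,r_+]$ with $r_-<r_+$, and put $W=(r_+-r_-)/(1-\gamma)$. All tables are taken in the cube $\mathcal Q=[r_-/(1-\gamma),\,r_+/(1-\gamma)]^{\mathcal X}$, which the updates preserve. On this cube $|\delta_y|\le W$, and the errors at one entry lie in an interval of length $W$. We use the maximum norm on tables.

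The solutions of (1) are fixed points of monotone $\gamma$-contractions. They are therefore unique, continuous in the laws $p_x$, and ordered as $Q_U^-\le Q_g\le Q_U^+$.

The sets $Y_x$ do not depend on $\varepsilon>0$. The stationary equations have polynomial coefficients, so each $\pi(y)$ is rational in $\varepsilon$. This gives the orders $k(x)$, the limits $\bar p_x=\lim_{\varepsilon\to0}p_x$, and the limits $m_k$.

A non-greedy entry is never a successor, and its order exceeds that of the greedy entry at the same observation by one. By stationarity, the next observation in a sample $y$ has probability at least $\pi(y)$. Hence
$$\bar p_x(y)>0\quad\Longrightarrow\quad k(x')\le k(x).\tag{6}$$

### 3.2 Stochastic Learning Dynamics

Let $\mathcal U$ be the compact set of families $u=(u_x)$ in which each $u_x$ is either a probability vector on $Y_x$ or the zero vector. In the latter case we say that $x$ is *held*. Put $\|u\|=\max_x\|u_x\|_1$ and
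$$F_x(Q,u)=\sum_{y\in Y_x}u_x(y)\delta_y(Q).$$
A batch defines $\hat u\in\mathcal U$ through its empirical law at each entry, with $\hat u_x=0$ at unvisited entries. Up to time $\tau$, the algorithm is
$$Q_{n+1}=Q_n+\alpha F(Q_n,\hat u_n).\tag{7}$$
In Sections S1 and S2 we continue (7) beyond $\tau$, with independent batches drawn under $g$. This is the usual coupling with policy evaluation; see, for example, [16]. The agents then evolve separately, and $\tau=\min\{n:G(Q_n)\le0\}$ for the 2-Lipschitz function
$$G(Q)=\min_{i,\,o,\,a\neq g^i(o)}[Q(i,o,g^i(o))-Q(i,o,a)].$$

### 3.3 The Cost of Leaving an Equilibrium

We treat two regimes together. In both, $\alpha\to0$ while the game and $\gamma$ are fixed.

- **(F) Fixed exploration.** Here $\varepsilon$ is fixed, $m:=m(\emptyset)>0$, and $\beta:=B\to\infty$. By convention, $\bar p=p$, $\kappa=0$, and every entry has order zero.
- **(R) Rare exploration.** Here $1\le\kappa<\infty$, $m:=m_{\kappa+1}$, $\varepsilon\to0$, and $\beta:=B\varepsilon^\kappa$ satisfies $\beta/\log(1/\varepsilon)\to\infty$.

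Let $Q^*$ solve $F(Q^*,\bar p)=0$, so that $Q_g\to Q^*$. Write $H$ for relative entropy, with $H(0|\bar p_x)=\infty$. For one agent, with sums over that agent's entries, define
$$I(u)=-\log\sum_x\pi_xe^{-H(u_x|\bar p_x)}\ \text{ in (F)},\qquad I(u)=\sum_{k(x)=\kappa}w_x\big(1-e^{-H(u_x|\bar p_x)}\big)\ \text{ in (R)}.\tag{8}$$
In (R), we set $I(u)=\infty$ unless $u_x=\bar p_x$ at all entries of order below $\kappa$. Entries of order above $\kappa$ can be controlled for free.

A *path* is a solution of $\dot q=F(q,u(t))$ on some interval $[0,T]$, for a measurable control $u(\cdot)$. It starts at $Q^*$ unless stated otherwise, and its *cost* is $\int_0^TI(u(t))\,dt$. We define
$$\Lambda=\min_i\Lambda^i,\qquad\Lambda^i=\inf\{\text{cost of a path of agent $i$ with }G(q(T))<0\},\tag{9}$$
where $G$ is restricted to that agent's entries.

---

# Supplementary Information

## S1 Stability of the Sampled Algorithm

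We first bound deviations from the two envelopes. Throughout this section $\alpha\in(0,1]$, $B\ge1$, $\varepsilon>0$ and $U\ne\mathcal X$ are arbitrary.

**Lemma 1.** *Let $\rho\ge0$ and $Q_0\le Q_U^++\rho$. For every $n$, every $x$ and $0<t\le W/2$,*
$$\mathbb P\big(Q_n(x)\ge Q_U^+(x)+\rho+t\big)\le\exp\Big(-\frac{(1-\gamma)t^2\beta_U}{16\alpha W^2}\Big).$$
*The symmetric bound holds below $Q_U^--\rho$.*

*Proof.* Put $e_n=Q_n-Q_U^+-\rho$ and $\xi_x=F_x(Q_U^+,\hat u_n)$. If the batch visits $x$, then
$$e_{n+1}(x)\le(1-\alpha)e_n(x)+\alpha\gamma\sum_y\hat u_{n,x}(y)e_n(x')+\alpha\xi_x.\tag{S1}$$
We claim that, for $v=\theta W\in[0,\beta_U/16]$,
$$\mathbb E[e^{\theta\xi_x}\mid x\text{ is visited}]\le e^{4v^2/\beta_U}.$$
For $x\in U$ this follows from $\xi_x\le0$. For $x\notin U$, condition on the number $N_x\ge1$ of visits. Then $\xi_x$ is a mean of independent centered variables, and Hoeffding's lemma gives the bound $e^{v^2/(8N_x)}$. This suffices if $\beta_U=1$.

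Otherwise $B\pi_x\ge\beta_U$, and Chernoff's inequality gives $\mathbb P(N_x<\beta_U/2\mid N_x\ge1)\le e^{-\beta_U/8}$. On that event we use the bound $1+v^2e^v/2$, which holds for any centered variable bounded by $W$. The expectation is thus at most $e^{v^2/(4\beta_U)}+\tfrac12v^2e^{-\beta_U/16}\le e^{4v^2/\beta_U}$, as claimed.

Let $K=\exp\{4v^2/(\beta_U\alpha(1-\gamma))\}$. We show by induction that $\mathbb Ee^{\theta e_n(x)/\alpha}\le K$ for all $x$. This holds at $n=0$. The batch is independent of $e_n$, so the bound is preserved conditionally on $x$ being unvisited. Conditionally on a batch that visits $x$, Hölder's inequality and (S1) give the bound $K^{1-\alpha(1-\gamma)}e^{\theta\xi_x}$. Its average over such batches is at most $K$.

Markov's inequality with $\theta=(1-\gamma)t\beta_U/(8W^2)$ finishes the proof. ∎

Put $\pi_{\min}=\min_y\pi(y)$ and $\ell=\lceil\log(2|\mathcal X|)/\pi_{\min}\rceil$.

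**Lemma 2.** *Drive two solutions of (7) with the same batches. With probability at least $1-e^{-j/8}$, their distance after $j\ell$ updates is at most $We^{-\alpha(1-\gamma)j/4}$.*

*Proof.* The distance never increases. It shrinks by a factor $1-\alpha(1-\gamma)$ over any block of updates that visits every entry. Disjoint blocks of length $\ell$ do so independently, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $j/4$ blocks succeed with probability at most $e^{-j/8}$. ∎

**Theorem 1 (Stability with unreliable entries).** *Suppose that $0\le\rho<m(U)/2$ and $Q_U^--\rho\le Q_0\le Q_U^++\rho$. Then, for every $n$,*
$$\mathbb P(\tau\le n)\le n|\mathcal X|\exp\Big(-\frac{(1-\gamma)(m(U)-2\rho)^2}{64W^2}\cdot\frac{\beta_U}{\alpha}\Big).$$
*Conversely, if $m(\emptyset)<0$, then $\mathbb E\tau=O(1/\alpha)$ as $\alpha\to0$, uniformly in $B$ and $Q_0$.*

*Proof.* If $G(Q_n)\le0$, then a greedy entry is at least $m(U)/2$ below $Q_U^-$, or a non-greedy entry is at least $m(U)/2$ above $Q_U^+$. Apply Lemma 1 with $t=m(U)/2-\rho$ and sum over entries and times.

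For the converse, compare with the solution started at $Q_g$. By Lemmas 1 and 2, from any table, $\|Q_n-Q_g\|<|m(\emptyset)|/2$ after $O(1/\alpha)$ updates with probability at least $1/2$. On this event $G(Q_n)<0$. Repeating the attempt gives the bound. ∎

For $U=\emptyset$, the hypothesis and the neighborhood are those of [4], and the estimate is of the type studied in [9–11]. Allowing $U\neq\emptyset$ is what gives the correct power of $\varepsilon$.

## S2 Exact Lifetimes

We work in regime (F) or (R) and fix one agent. In both regimes $\beta\to\infty$ and $\log(1/\pi_{\min})=o(\beta)$.

The function $I$ is lower semicontinuous and bounded where it is finite. It vanishes exactly when $u_x=\bar p_x$ at all entries of order at most $\kappa$. By compactness, it is therefore at least some $\iota(\delta)>0$ at distance $\delta$ or more from its zero set.

**Lemma 3 (One batch).** *For closed $E\subseteq\mathcal U$, $u\in\mathcal U$ and $\delta>0$,*
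$$\limsup\tfrac1\beta\log\mathbb P(\hat u\in E)\le-\inf_EI,\qquad\liminf\tfrac1\beta\log\mathbb P(\|\hat u-u\|\le\delta)\ge-I(u).$$

*Proof.* We use Csiszár's inequality [17]: the empirical law of $n$ independent samples from $p$ lies in a closed convex set $C$ with probability at most $\exp(-n\min_CH(\cdot|p))$.

For $\delta<1$, let $C_x$ be the closed $\delta$-ball around $u_x$. It is either $\{0\}$ or a convex set of probability vectors. Put $\zeta_x=\exp(-\min_{C_x}H(\cdot|p_x))$. Given the visit counts, the samples at different entries are independent. With $0^0=1$, this gives
$$\mathbb P(\|\hat u-u\|\le\delta)\le\mathbb E\prod_x\zeta_x^{N_x}=\Big(\sum_x\pi_x\zeta_x\Big)^B\le\exp\Big(-B\sum_x\pi_x(1-\zeta_x)\Big).$$
Use the third expression in (F) and the fourth in (R). Since $H$ is jointly lower semicontinuous, the exponential rate is at most $-I(u)$ in the limit $\delta\to0$. A finite cover of $E$ gives the upper bound.

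For the lower bound, assume $I(u)<\infty$ and put $z_x=e^{-H(u_x|\bar p_x)}$. Define a law $\nu$ for one sample. For $y\in Y_x$, let $Z\nu(y)$ equal $\pi(y)$, $\pi_xz_xu_x(y)$ or $0$, according as $k(x)$ is below, equal to or above $\kappa$. The normalizing constant satisfies $-B\log Z=\beta(I(u)+o(1))$. Also
$$H(\nu|\pi)=-\log Z+\frac1Z\sum_{k(x)=\kappa,\ z_x>0}\pi_xz_x\big[H(u_x|p_x)-H(u_x|\bar p_x)\big],$$
so $BH(\nu|\pi)=\beta(I(u)+o(1))$.

At entries with $u_x\ne0$ and $\nu(Y_x)=0$, prescribe a bounded number of samples whose empirical laws are within $\delta$ of $u_x$. The batch begins with these samples with probability $e^{-o(\beta)}$.

Let $A$ be the event that the remaining samples visit exactly the entries with $\nu(Y_x)>0$, with empirical laws within $\delta$ of $u_x$. Under $\nu$, the expected number of visits to each such entry diverges, so $\mathbb P_\nu(A)\to1$. The data processing inequality gives
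$$\log\mathbb P_\pi(A)\ge-\frac{BH(\nu|\pi)+\log2}{\mathbb P_\nu(A)},$$
which proves the lower bound. ∎

The next estimate is uniform in time. This matters because the rarest entries may be updated very slowly.

**Lemma 4 (Shadowing).** *Let $q$ be a path, started anywhere in $\mathcal Q$, with control $u_n$ on $[n\alpha,(n+1)\alpha)$. If $\|\hat u_n-u_n\|\le\delta<1$ at all but $J$ indices, then for all $n$,*
$$\|Q_n-q(n\alpha)\|\le\|Q_0-q(0)\|+\frac{W(\delta+\alpha)}{1-\gamma}+2\alpha WJ.$$

*Proof.* Let $d$ be the current distance. At an ordinary index, the same entries are held in both processes, and their errors do not change. Any other entry has new error at most $(1-\alpha(1-\gamma))d+\alpha W\delta+\alpha^2W$. The new distance is therefore at most $\max\{d,\,W(\delta+\alpha)/(1-\gamma)\}$. An exceptional index adds at most $2\alpha W$. ∎

Let $\Lambda^i_\theta$ be the infimum of the costs of paths with $G(q(T))\le\theta$. To obtain matching bounds, we show that approaching the boundary costs as much as crossing it.

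**Lemma 5.** $\lim_{\theta\downarrow0}\Lambda^i_\theta=\Lambda^i$.

*Proof.* Call the limit $\lambda_0$. Clearly $\lambda_0\le\Lambda^i$, so we may assume $\lambda_0<\infty$. Along a sequence $\theta\downarrow0$, there are paths of cost at most $\lambda_0+\theta$ that end with $q_{x_a}-q_{x_g}\ge-\theta$. Here $x_a$ is a fixed non-greedy entry and $x_g$ is the greedy entry at the same observation.

We show that $\Lambda^i\le\lambda_0+C\sigma$ for every $\sigma>0$. All constants below are independent of $\theta$. We use three facts.

*(a) Propagation.* For a fixed control, the equation for $q$ is affine. Its propagator $\Phi(T,t)$ is nonnegative, has row sums at most one, and has diagonal entries at least $e^{-(T-t)}$. Differentiating a row sum in $t$ gives
$$\int_0^T\sum_{x:\,u_x(t)\ne0}\Phi_{zx}(T,t)\,dt\le\frac1{1-\gamma}.\tag{S2}$$

*(b) Relaxation.* Consider a path of cost at most $\lambda_0+1$ whose entries of order at most $\kappa$ start at $Q^*$. Extend it as a constant to negative times. For each $\eta>0$ there is an $L$ such that every interval of length $L$ contains a time at which these entries are within $\eta$ of $Q^*$.

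Indeed, by (6) these entries form a closed system under $\bar p$, and it contracts at rate $1-\gamma$. If $L=jL_1$, some subinterval of length $L_1$ has cost at most $(\lambda_0+1)/j$. At its end, the distance is at most
$$We^{-(1-\gamma)L_1}+\frac{W\delta}{1-\gamma}+\frac{2W(\lambda_0+1)}{j\,\iota(\delta)}.$$
Choose $L_1$, then $\delta$, then $j$.

*(c) Insertion.* Suppose an entry $x$ of order $\kappa$ has velocity at least $\eta$ at time $t$. Insert an interval of length $\sigma$ on which $x$ keeps the control $u_x(t)$. On this interval, hold all other entries of order at least $\kappa$ and give the remaining entries the control $\bar p$.

This costs at most $C\sigma$. Only $q_x$ changes, and it rises by at least $\eta(1-e^{-\sigma})$. When the old control resumes, the final table changes by this rise times column $x$ of $\Phi(T,t)$. The same statement holds with signs reversed.

*Regime (F).* Put $f=q_{x_a}-q_{x_g}$ and shift time so that $T=0$. By (b), $f\le-m/2$ somewhere in a fixed interval $[-L,0]$. The functions $f$ are uniformly Lipschitz, so a subsequence converges uniformly there to some $\varphi$. Choose $t_1<t_2\le t_1+1/4$ with $\varphi(t_1)<0=\varphi(t_2)$.

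For small $\theta$ in the subsequence, at some time in $[t_1,t_2]$, either $q_{x_a}$ rises or $q_{x_g}$ falls at speed at least $|\varphi(t_1)|$. Apply (c) at that time and stop the path at $t_2$. By (a), $f(t_2)$ increases by at least
$$(2e^{-1/4}-1)\,|\varphi(t_1)|\,(1-e^{-\sigma}).$$
It therefore becomes positive for small $\theta$, as required.

*Regime (R).* Let $\overline Q$ and $\underline Q$ be the limits of the two envelopes for $U_{\kappa+1}$. By (6), they agree with $Q^*$ at entries of order at most $\kappa$. They are the globally attracting rest points of two controls $\overline u$ and $\underline u$ of zero cost. These controls choose a maximizing or a minimizing sample on $U_{\kappa+1}$, and $\bar p$ elsewhere.

We first split the given control $u$ into a raising part $v^+$ and a lowering part $v^-$. At each $(x,t)$, set $(v_x^+,v_x^-)=(u_x,\bar p_x)$ if $F_x(q,u)\ge F_x(q,\bar p)$, and $(v_x^+,v_x^-)=(\bar p_x,u_x)$ otherwise. By (8), $I(v^+)+I(v^-)=I(u)$. Let
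$$\dot q_x^+=\max\{F_x(q^+,v^+),\,F_x(q^+,\overline u)\},\qquad q^+(0)=\overline Q.$$
This is a path for a control $u^+$ that costs no more than $v^+$.

The right-hand side is Lipschitz, and each component is nondecreasing in the other coordinates. Solutions of such a system stay above subsolutions [18]. Both $q$ and the constant $\overline Q$ are subsolutions, so $q^+\ge q$ and $q^+\ge\overline Q$. Define $q^-$ symmetrically. Then
$$q^+_{x_a}(T)-q^-_{x_g}(T)\ge-\theta,\qquad\overline Q(x_a)-\underline Q(x_g)\le-m.$$
For $\theta\le m/2$, one of these two coordinates has therefore moved by at least $m/4$. The cases are symmetric, so suppose that $e=q^+-\overline Q\ge0$ has $e_{x_a}(T)\ge m/4$. Variation of constants gives
$$e_{x_a}(T)=\int_0^T\sum_x\Phi_{x_ax}(T,t)\,F_x(\overline Q,u^+(t))\,dt.$$

Put $\eta=(1-\gamma)m/8$. By (S2), the terms with $F_x(\overline Q,u^+)\le\eta$ contribute at most $m/8$. Every other term has $k(x)=\kappa$ and $\|u^+_x-\bar p_x\|_1\ge\eta/W$. Such terms occur on a set of times of measure at most $(\lambda_0+1)/\iota(\eta/W)$. Hence there are a constant $\eta_1>0$ and a pair $(x,t)$ with
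$$F_x(\overline Q,u^+(t))>\eta,\qquad\Phi_{x_ax}(T,t)\ge\eta_1.$$

Since $e\ge0$, the velocity of $q_x^+$ at time $t$ is at least $\eta-e_x(t)$. If $e_x(t)\le\eta/2$, this is at least $\eta/2$. Otherwise, (b) shows that $e_x$ rose by $\eta/4$ within $[t-L,t]$. The velocity was then at least $\eta/(4L)$ at some time $t'$ in that interval, and $\Phi_{x_ax}(T,t')\ge\eta_1e^{-L}$ by (a).

In both cases, (c) raises the final value of $q^+_{x_a}$ by an amount independent of $\theta$. For small $\theta$, this value then exceeds $q^-_{x_g}(T)$.

It remains to join the two paths. From $Q^*$, apply $\overline u$ until the table is sufficiently close to $\overline Q$, and then apply the modified raising control. If $k(x_a)\le\kappa$, then $k(x_g)<\kappa$. By (6), $q_{x_g}$ equals $Q^*(x_g)$ along all these paths, and the boundary has been crossed.

If $k(x_a)>\kappa$, hold $x_a$ from then on. This is free and affects no other entry. Apply $\underline u$ for long enough, and then apply the lowering control. In either case the total cost is at most $\lambda_0+\theta+C\sigma$. ∎

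**Theorem 2 (Exact lifetime of a strict equilibrium).** *Consider regime (F) or (R), and suppose that $\|Q_0-Q^*\|\le\rho$ for a fixed $\rho<m/2$. Then*
$$\frac\alpha\beta\log\tau\to\Lambda\ \text{ in probability},\qquad\frac\alpha\beta\log\mathbb E\tau\to\Lambda.$$
*The constant $\Lambda$ in (9) is positive. It is finite if and only if $m(\mathcal X)<0$ in (F), or $m_\kappa<0$ in (R).*

*Proof.* Theorem 1 with $U=\{x:k(x)>\kappa\}$ gives a constant $c_0>0$ such that, eventually,
$$\mathbb P(\tau\le n)\le n|\mathcal X|e^{-c_0\beta/\alpha}.\tag{S3}$$

*Upper bound.* Take any path of finite cost $\lambda$ that ends with $G<0$. Approximate the bounded function $(u(t),I(u(t)))$ in $L^1$ by step functions with values in the graph of $I$. After an arbitrarily small change of cost, we may thus assume that $u$ is a step function.

By Lemmas 1 and 2, after $\ell\lceil\beta/\alpha\rceil$ updates the table is within any fixed distance of $Q^*$ with probability at least $1/2$. This holds uniformly in the starting table. By Lemma 3, the next $\lfloor T/\alpha\rfloor$ batches all follow the control within $\delta$ with probability at least $e^{-(\lambda+o(1))\beta/\alpha}$. For small $\delta$, Lemma 4 then gives $G<0$.

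One attempt takes $e^{o(\beta/\alpha)}$ updates. Repeating it gives $\mathbb E\tau\le e^{(\lambda+o(1))\beta/\alpha}$. Let $\lambda\downarrow\Lambda$ and use Markov's inequality to obtain both upper bounds. Comparison with (S3) gives $\Lambda\ge c_0$.

*Lower bound.* Fix $0<\lambda<\Lambda$ and an agent $i$. By Lemma 5, $\Lambda^i_\theta>\lambda$ for some $\theta>0$. Choose a small $\delta$ and a large $K$ with $W\delta/(1-\gamma)+2W\lambda/K<\theta/4$. Define
$$\tilde I(v)=\min\Big\{K,\ \min_{\|u-v\|\le\delta}I(u)\Big\}.$$
Lemma 3 gives
$$\mathbb P(\tilde I(\hat u)>0)\le e^{-(\iota(\delta)-o(1))\beta},\qquad\mathbb P(\tilde I(\hat u)\ge a)\le e^{-(a-o(1))\beta}\quad(a>0).$$
Use the first bound for values in $(0,\iota(\delta)/2]$, and the second on a fine finite partition of the remaining values. For some $c_1>0$, this yields
$$\mathbb Ee^{(1-\delta)\beta\tilde I(\hat u)}\le1+e^{-c_1\beta}.\tag{S4}$$

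Put $n_1=\ell\lceil8\lambda\beta/\alpha\rceil$ and fix $n\ge n_1$. Start a second solution $\tilde Q$ of (7) from $Q_g$ at time $n-n_1$, with the same batches. By Lemma 2, $\|Q_n-\tilde Q_n\|=o(1)$ outside an event of probability at most $e^{-\lambda\beta/\alpha}$.

Since $\log\ell=o(\beta)$, we have $n_1e^{-c_1\beta}=o(\beta/\alpha)$. Markov's inequality and (S4) give
$$\mathbb P\Big(\alpha\sum_{t=n-n_1}^{n-1}\tilde I(\hat u_t)\ge\lambda\Big)\le e^{-((1-\delta)\lambda-o(1))\beta/\alpha}.$$

Suppose that neither exceptional event occurs. When $\tilde I(\hat u_t)<K$, let $u_t$ attain the inner minimum in the definition of $\tilde I$. At the other indices, of which there are at most $\lambda/(\alpha K)$, put $u_t=\bar p$. The resulting path costs less than $\lambda$, so it ends with $G>\theta$. By Lemma 4, its endpoint is within $\theta/4+o(1)$ of agent $i$'s table at time $n$. All gaps of that agent are therefore positive at time $n$.

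Summing over agents and times, we obtain
$$\mathbb P(\tau\le n)\le\mathbb P(\tau\le n_1)+n\,e^{-((1-\delta)\lambda-o(1))\beta/\alpha}.$$
The first term tends to zero by (S3). Letting $\delta\downarrow0$ and $\lambda\uparrow\Lambda$ proves the lower bound in probability, and hence in expectation.

*Finiteness.* Consider the limiting envelopes for $U=\{x:k(x)\ge\kappa\}$. Every path of finite cost stays between them, by comparison. Thus $\Lambda<\infty$ requires a negative margin.

Conversely, suppose the margin is negative at a pair $(x_a,x_g)$. Then $k(x_a)\ge\kappa$, since otherwise both envelopes equal $Q^*$ at this pair by (6). Apply the maximizing control for a long time. Then hold $x_a$ and apply the minimizing control for a long time. This path crosses the boundary at finite cost. ∎

**Corollary 1.** *In regime (R), suppose that each $\bar p_x$ is a point mass and that every greedy entry has order below $\kappa$. Let $A_x=\max_{y\in Y_x}[r+\gamma Q^*(x')]$, and let $V_x$ be the greedy value of $Q^*$ at the observation of $x$. Then*
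$$\Lambda=\min_{x:\ k(x)=\kappa,\ A_x>V_x}\ w_x\log\frac{A_x-Q^*(x)}{A_x-V_x}.$$

*Proof.* Greedy entries stay at $Q^*$. Each relative entropy is zero or infinite, so an entry $x$ of order $\kappa$ costs $w_x$ per unit of time with $u_x\ne\bar p_x$. While $q_x\ge Q^*(x)$, its velocity is at most zero under $\bar p_x$, and at most $A_x-q_x$ otherwise. The maximizing sample attains the latter bound. Integrating from $Q^*(x)$ to $V_x$ gives the formula. ∎

## S3 Mechanisms of Cooperation

Write $\eta=\varepsilon/2$. In the donation games and the Stag Hunt, each $\bar p_x$ is the point mass at which the co-player acts greedily.

### S3.1 Direct Reciprocity

Put $v=(b-c)/(1-\gamma)$. Under each of the three profiles, the observations CD and DC both have probability $\eta(1-\eta)$.

Under ALLD, the observation CC has probability $\eta^2$. The only entry of maximal order is (CC, C), with order three and $w_x=1/8$. It has $(Q^*(x),V_x,A_x)=(-c,\,0,\,b-c)$.

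Under GRIM, CC has probability $\eta/2$, and the maximal order is two. The entries (CD, C) and (DC, C) have $w_x=1/4$ and $(Q^*(x),V_x,A_x)=(-c,\,0,\,v)$. The remaining entry of order two is (CC, D), with $A_x=b<v=V_x$.

Under WSLS, DD has order one, and the maximal order is again two. The entries (CD, C) and (DC, C) have $w_x=1/4$ and $(Q^*(x),V_x,A_x)=(-c+\gamma^2v,\,\gamma v,\,v)$. The remaining entry of order two is (DD, D), with $A_x=b+\gamma^2v<v=V_x$.

In each case the depth equals the maximal order, and Corollary 1 gives the value in Table 1.

### S3.2 Environmental Stochasticity

Under (D,D), state A has probability $\eta^2$, and the calculation for ALLD applies with $b=b_{\rm A}$.

Under (C,D), state A has probability $\eta/2$. The entry (B, D) has order zero and stays at $0$. The entry (A, D) has order two and cannot exceed its initial value $b_{\rm A}<v_{\rm A}$, so $m_2>0$. Likewise, (A, C) cannot exceed $v_{\rm A}$. There are two ways to cross the boundary, both at order one:

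- The entry (B, C), with $w_x=1/2$, rises from $-c$ to $0$, at speed at most $b_{\rm B}-c+\gamma v_{\rm A}-q_x$.
- The entry (A, C), with $w_x=1/4$, falls from $v_{\rm A}$ to $b_{\rm A}$, at speed at most $c+q_x$.

Neither entry advances under $\bar p_x$, and both speeds are attainable. Integration gives the two terms in Table 1.

Under (C,C), state B has probability $\varepsilon+O(\varepsilon^2)$. At every entry, the sample with a cooperating co-player is the most favorable one, so no value can exceed $Q^*$. Only (B, D) has order two, and hence $m_2>0$. The entry (A, C) has order zero and stays fixed.

Crossing therefore requires (B, C), which has order one and $w_x=1$, to fall by its gap $\Delta$. This is also sufficient, because (B, D) can be held for free. The fastest descent is $\dot q_x=-c-(1-\gamma)q_x$, and initially $c+(1-\gamma)q_x=\bar b$. Integration gives the stated constant.

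### S3.3 Network Reciprocity

An agent earns $r_sc\,n_{\rm C}/h$ when $n_{\rm C}$ members cooperate in state $s$, and pays $c$ if it cooperates itself.

Under (D,D), all greedy values vanish and state A has order $h$. The entry (A, C) has the maximal order $h+1$, and its optimistic value is $c(r_{\rm A}-1)>0$. Hence $\kappa=h+1$.

Under (C,C), only (B, D) has order two, and its typical sample is already its best. Thus $m_2>0$ whenever the profile is strict. At (A, D), an agent can earn $(h-1)cr_{\rm A}/h>c(r_{\rm A}-1)$ without the state degrading. Hence $m_1<0$ and $\kappa=1$.

## S4 Demographic Stochasticity and Equilibrium Selection

For defection in the Stag Hunt, the entry C has order one and $w_x=1/2$. It satisfies $A_x-Q^*(x)=R-S$ and $A_x-V_x=R-P$, so Corollary 1 gives the last row of Table 1.

In any one-shot game, $U_1$ is the set of non-greedy entries, and (1) gives $m_1=\mu$. We now follow the actual algorithm through all changes of its greedy profile.

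**Theorem 3 (Depth zero implies global selection).** *Consider a finite one-shot game and a profile $g$ satisfying (5). There are constants $c,C,\varepsilon_0>0$, depending only on the game and $\gamma$, with the following property. For every $\alpha\in(0,1)$, $\varepsilon\le\varepsilon_0$, $B\ge C\log(1/\varepsilon)$ and $Q_0\in\mathcal Q$,*
$$\mathbb P(g\text{ is the unique greedy profile at update }n)\ge1-e^{-cB/\alpha}$$
*for all $n\ge\exp\{C(B\varepsilon+\log(1/\varepsilon))/\alpha\}$.*

*Proof.* We construct inexpensive batches that steer all agents to $g$, and then apply Theorem 1.

*Steering batches.* Let $\underline R^i(a)$ be agent $i$'s lowest payoff from action $a$. Fix an integer $J\ge2(r_+-r_-)/\mu$. For $j\in\{0,\dots,J\}$, consider the following batch for agent $i$.

- It begins with $J$ prescribed samples of each action.
- Each action $a\ne g^i$ earns $\underline R^i(a)$ in its prescribed samples. The action $g^i$ earns $R^i(g)$ in $j$ of them and $\underline R^i(g^i)$ in the rest.
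- Nobody explores in the remaining samples, and the counts of joint actions take a fixed most probable value given this event.

Such a batch has probability at least $(\varepsilon/M)^{NJM}(1-\varepsilon)^{NB}(B+1)^{-M^N}$. Put $\Theta=B\varepsilon+\log(1/\varepsilon)$ and note that $\log(B+1)\le\Theta$. Any joint choice of steering batches thus has probability at least $e^{-C_1\Theta}$.

Every entry is visited, so continuation values cancel in the differences $d_a=Q^i(g^i)-Q^i(a)$. Writing $\hat r$ for the average rewards in the batch, we have
$$d_a'=(1-\alpha)d_a+\alpha\big(\hat r(g^i)-\hat r(a)\big).\tag{S5}$$
Let $z_i=\min_{a\ne g^i}d_a$, and let $z_i'(j)$ be its next value. If $z_i<0$, then $g^i$ appears only in the prescribed samples, and so
$$z_i'(J)\ge(1-\alpha)z_i+\alpha\mu,\qquad0\le z_i'(j+1)-z_i'(j)\le\alpha\mu/2.\tag{S6}$$

Call agent $i$ *safe* if $\underline R^i(g^i)=R^i(g)$. For a safe agent, $z_i'(j)\ge(1-\alpha)z_i+\alpha\mu$ for all $j$ and all $z_i$. For any other agent, $z_i'(j)$ is strictly increasing in $j$.

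*Synchronization.* We use the following rule. If $z_i'(J)>0$ for all agents, everyone takes $j=J$, and we call the step a success. Otherwise each agent takes the largest $j$ with $z_i'(j)<0$, or $j=J$ if there is none.

We first bound the number of switches between $z_i<0$ and $z_i\ge0$ before success. A safe agent switches at most once. Suppose that another agent switches upward, and let $a$ be one of its greedy actions before the step. Then $d_a<0$ and $z_i'(0)\ge0$, so (S5) gives
$$\underline R^i(g^i)\ge\hat r(a)\ge\underline R^i(a).$$
After the step, $d_a\ge z_i'(J)>0$. As long as $d_a>0$, action $a$ is non-greedy, and therefore $\hat r(a)=\underline R^i(a)\le\hat r(g^i)$. By (S5), $d_a$ stays positive. Each upward switch thus rules out one action permanently, and there are at most $2NM$ switches in total.

Now consider a run of steps with no switch and no success. By (S6), each negative $z_i$ moves to at least $\min\{z_i+\alpha\mu,\,-\alpha\mu/2\}$. After $\lceil W/(\alpha\mu)\rceil$ steps, each is at least $-\alpha\mu/2$, so these agents have $z_i'(J)>0$.

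If the following step has no switch, then every agent with $z_i\ge0$ also has $z_i'(J)>0$, and the rule calls for a success. The run therefore cannot continue. It follows that success occurs within $O(1/\alpha)$ steps.

*Entering the stable region.* After success, keep $j=J$. All unprescribed samples now equal $g$, so $\hat r(g^i)=R^i(g)$ and $\hat r(a)=\underline R^i(a)$ for $a\neq g^i$. The profile stays at $g$, and the table contracts toward $\lim_{\varepsilon\to0}Q^-_{U_1}$ by a factor $1-\alpha(1-\gamma)$ per step.

For small $\varepsilon$, we have $m(U_1)\ge3\mu/4$ and $\beta_{U_1}\ge B/2$. After $O(1/\alpha)$ further steps, the table lies in
$$\mathcal K=\{Q:\ Q^-_{U_1}-\mu/4\le Q\le Q^+_{U_1}+\mu/4\}.$$

*Conclusion.* From any table, the algorithm reaches $\mathcal K$ within $n_2=O(1/\alpha)$ updates with probability at least $p=e^{-C_2\Theta/\alpha}$. Put $n_*=n_2\lceil B/(\alpha p)\rceil$, which is at most $e^{C_3\Theta/\alpha}$.

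For $n\ge n_*$, the probability of missing $\mathcal K$ throughout $[n-n_*,n]$ is at most $e^{-B/\alpha}$. By the strong Markov property and Theorem 1, the probability of leaving $g$ between the first visit in this interval and time $n$ is at most $n_*|\mathcal X|e^{-c_2B/\alpha}$. Choose $\varepsilon_0$ small and $C$ large, so that $C_3\Theta\le c_2B/2$. The sum of the two probabilities is then at most $e^{-cB/\alpha}$. ∎

The same proof, with a single table, applies to symmetric profiles under the self-play model of [4].
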